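# Stable Redescending M-estimators with a Single Root

Claude

*Autonomous unpublished manuscript*

**Abstract**

An M-estimator of location has finite variance sensitivity, in Shurygin's sense, only if its score is square integrable. We ask whether this is compatible with uniqueness of the root of the estimating equation. We consider spherically symmetric unimodal densities $f$ on $\mathbb R^d$, fixed scale, and bounded continuous radial scores with nonnegative weights. Some square-integrable score has a unique root with probability tending to one if and only if $\mathrm E\min(|X_1|,|X_2|)^d<\infty$. For almost sure eventual uniqueness, the condition is $\int f^{2/3}<\infty$. We then find the exact asymptotics of the minimax variance sensitivity over such densities with bounded variance, when the score may depend on the sample size $n$ and the root must be unique with a prescribed probability. For $d\le3$, the value tends to that of Smith's estimator. For $d=4$, it tends to a larger constant. For $d\ge5$, it grows like an explicit multiple of $n^{d/2-2}$.

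AMS Subject Classification: 62G35, 62F35

Keywords: M-estimators; variance sensitivity; multiple roots; minimax robustness; Smith's estimator

## 1 Introduction

Suppose that $X_1,\dots,X_n$ are drawn independently from a density $f(x-\theta)$ on $\mathbb R^d$, and take the true location to be zero. An M-estimator with score function $\psi$ is a root of

$$S_n(\theta)=\sum_{i=1}^n\psi(\theta-X_i)=0. \tag{1}$$

For symmetric $f$ and odd $\psi$ on the line, its asymptotic variance is $\int\psi^2f\,dx/(\int\psi'f\,dx)^2$ (Huber, 1964). Shurygin (1994) differentiated this expression with respect to $f$ and obtained the *variance sensitivity*

$$\mathrm{VS}(\psi,f)=\frac{\int\psi^2\,dx}{\left(\int\psi'f\,dx\right)^2}.$$

Shevlyakov, Morgenthaler and Shurygin (2008) used this quantity to derive redescending scores from an optimality principle. At a given density they recommend the radical score $-f'/\sqrt f$. Over the symmetric unimodal densities with bounded variance, their minimax solution is Smith's score $x(r^2-x^2)_+$.

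A familiar drawback of redescending scores is that (1) can have several roots. Uniqueness for the population equation was studied by Freedman and Diaconis (1982), Mizera (1994), and Kent and Tyler (2001). For the sample equation, Clarke (1983) proved local uniqueness, and Mei, Bai and Montanari (2018) gave general results on bounded parameter sets. These results do not cover roots created by extreme observations. Reeds (1985) showed that such observations give the Cauchy likelihood an asymptotically Poisson number of false maxima, with mean $1/\pi$. Similar tail effects occur for the modes of kernel density estimators (see Hall, Minnotte and Zhang, 2004; Geshkovski, Rigollet and Sun, 2024).

We treat the number of roots as a design criterion and ask two questions. First, for which densities can *any* score combine finite variance sensitivity with a unique root? Second, how much does the minimax variance sensitivity increase when uniqueness is required?

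The two requirements conflict. An isolated observation creates a root near itself unless the rest of the sample pulls hard enough there. The score must therefore be at least of order $1/n$ at the extremes of the sample, while square integrability limits the volume on which it can be that large. The mechanism of the isolated observation is the one found by Reeds. We show that it yields necessary and sufficient conditions over the whole class of radial scores, and an exact minimax constant.

Section 2 answers the first question. Section 3 answers the second for densities with bounded variance. Section 4 comments on the scope of the results.

## 2 Stability and Uniqueness at a Given Density

### 2.1 The classes of densities and scores

We assume throughout:

($\mathcal F$) The density $f(x)$ is a nonincreasing function of $|x|$.

($\Psi$) The score is $\psi(x)=w(|x|)\,x$, where $w$ is continuous and nonnegative on $[0,\infty)$ and is not identically zero. Its *profile* $p(a)=a\,w(a)$ is bounded.

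A score is *stable* if $\|\psi\|^2=\int|\psi|^2dx<\infty$. It is *regular* if $w>0$ everywhere and $\psi$ has bounded continuous derivatives of the first two orders. All scores that we construct have $w>0$, but our negative results do not assume this.

Let $\omega_d$ be the volume of the unit ball, and let $u_a$ be the uniform density on $\{|x|\le a\}$. Condition ($\mathcal F$) gives Khinchine's representation $f=\int u_a\,dG(a)$, with $G$ a probability measure on $(0,\infty)$. Put

$$B(\psi,f)=\int w\,dG,\qquad V(\psi,f)=\frac{\int|\psi|^2f\,dx}{B^2(\psi,f)},\qquad \mathrm{VS}(\psi,f)=\frac{\|\psi\|^2}{B^2(\psi,f)}. \tag{2}$$

For regular $\psi$, the divergence theorem gives $B=d^{-1}\int f\operatorname{div}\psi\,dx$. For $f\in C^1$, we have $B=-d^{-1}\int\psi\cdot\nabla f\,dx$. Thus (2) agrees with the usual definitions when $d=1$. In every dimension, $\mathrm{VS}$ is the squared $L^2$ norm of the influence function $\psi/B$. Efficiency and stability compare $V$ and $\mathrm{VS}$, respectively, with their minimal values at $f$.

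Let $\mathcal U_n$ be the event that (1) has exactly one root in $\mathbb R^d$. The function $S_n$ is the gradient of

$$L_n(\theta)=\sum_{i=1}^n\rho(|\theta-X_i|),\qquad \rho(a)=\int_0^a p(u)\,du.$$

Call a closed ball a *well* if the minimum of $L_n$ over the ball is strictly below its minimum over the boundary. Let $N_n$ be the supremum of the number of pairwise disjoint wells. Each well contains a local minimum of $L_n$, so $N_n\ge2$ excludes $\mathcal U_n$. Counting wells ignores the trivial roots that appear wherever all terms of (1) vanish.

Finally, write $T(t)=\mathrm P(|X_1|>t)$, and let $T_n$ be its empirical version.

### 2.2 Conditions for a single root

The first lemma is a standard argument on a bounded set, in the uniform form that we shall need.

**Lemma 1.** *Let $\psi$ be regular, and let $\psi_n$ be $C^1$ scores with $\psi_n\to\psi$ and $D\psi_n\to D\psi$ uniformly. Fix $R>0$. The probability that (1), with score $\psi_n$, has exactly one root in $|\theta|\le R$ tends to one, uniformly over any tight family of densities. For a fixed density, almost surely there is exactly one such root for all large $n$.*

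PROOF. Put $\lambda_a=\psi*u_a$ and $\lambda_0=\psi$. For $\theta\ne0$, let $x^*$ be the reflection of $x$ in the hyperplane through $\theta$ perpendicular to $\theta$. Then

$$\theta\cdot\lambda_a(\theta)=\int_{x\cdot\theta<|\theta|^2}\theta\cdot\psi(\theta-x)\,[u_a(x)-u_a(x^*)]\,dx>0,$$

because $|x|<|x^*|$ on the domain of integration and the bracket is positive on an open set. Also, $\lambda_a(0)=0$ and $D\lambda_a(0)=w(a)I$. Writing $\theta=te$ with $|e|=1$, we see that

$$\frac{\theta\cdot\lambda_a(\theta)}{|\theta|^2}=\int_0^1e\cdot D\lambda_a(ute)\,e\,du$$

extends to a positive continuous function of $(a,t,e)$ for $a,t\ge0$.

By tightness, there is an $a_0$ with $G((0,a_0])\ge1/2$ throughout the family. Compactness therefore gives a common $c>0$ such that $\lambda=\psi*f$ satisfies $\theta\cdot\lambda(\theta)\ge2c|\theta|^2$ on $|\theta|\le R$. Since $D\psi$ is Lipschitz, there is also a common $\eta\in(0,R)$ with $D\lambda\ge cI$ on $|\theta|\le\eta$.

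Both $\psi$ and $D\psi$ are bounded and Lipschitz. Hoeffding's inequality on a finite net shows that $S_n/n$ and $DS_n/n$ are within any fixed distance of $\lambda$ and $D\lambda$ on $|\theta|\le R$, except with a probability that is exponentially small in $n$, uniformly in $f$. When that distance is small enough, $\theta\cdot S_n(\theta)>0$ for $\eta\le|\theta|\le R$, and $L_n$ is strictly convex on $|\theta|\le\eta$. There is then exactly one root. The Borel–Cantelli lemma gives the last assertion. ∎

**Lemma 2.** *Let $\psi$ be regular. Suppose that $p(a)\ge q(a/2)$ for $a\ge1$, where $q$ is positive and nonincreasing on $[0,\infty)$.*

1. *If $T(t)/q(t)\to0$ as $t\to\infty$, uniformly over a family of densities, then $\mathrm P(\mathcal U_n)\to1$ uniformly over that family.*
2. *If $\mathrm E[1/q(|X_1|)]<\infty$, then almost surely $\mathcal U_n$ occurs for all large $n$.*

PROOF. Choose $R_0\ge1$ with $T(R_0)\le1/4$, throughout the family in Part 1. Let $\theta=te$ with $t\ge2R_0$. An observation with $|X_j|\le t$ contributes a nonnegative amount to $e\cdot S_n(\theta)$. If $|X_j|\le R_0$, its contribution is at least

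$$\frac{t-R_0}{t+R_0}\,q(t)\ge\frac{q(t)}3.$$

Hence, whenever $T_n(R_0)\le1/2$,

$$e\cdot S_n(\theta)/n\ge q(t)/6-(\sup p)\,T_n(t). \tag{3}$$

For Part 1, use the inequality of Daniels (1945): for $K>1$, the probability that $T_n(t)\le KT(t)$ for all $t$ is at least $1-1/K$. On that event, (3) is positive for all $t\ge R$, with $R$ independent of $n$ and of the density. Apply Lemma 1 and let $K\to\infty$.

For Part 2, monotonicity of $q$ gives

$$\sup_{t\ge R}\frac{T_n(t)}{q(t)}\le\frac1n\sum_{j=1}^n\frac{1\{|X_j|>R\}}{q(|X_j|)}.$$

The almost sure limit of the right side is arbitrarily small for large $R$. Apply (3) and Lemma 1 again. ∎

### 2.3 Wells created by isolated observations

Given a score, fix $l>0$ with $h=\rho(l)>0$, and define

$$H(x)=\int_{(|x|-l)_+}^{|x|}p(a)\,da+h\,1\{|x|\le2l\},\qquad \Lambda=H*f.$$

**Lemma 3.**

1. *If $\psi$ is stable, then $\Lambda\in L^2$.*
2. *If $\sum_{j\ne i}H(X_i-X_j)<h$, then the ball of radius $l$ about $X_i$ is a well. Wells obtained in this way from different observations are disjoint.*
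3. *Let $\varepsilon>0$ and $m_n=n\,\mathrm P(\Lambda(X_1)\le\varepsilon h/n)$. If $m_n>0$, then*
$$\mathrm P(N_n\ge m_n/4)\ge1-4\varepsilon-4/m_n.$$

PROOF. The function $H$ is bounded. The Cauchy–Schwarz inequality and polar coordinates give $\int_{|x|>2l}H^2\le2^{d-1}l^2\|\psi\|^2$. Since $\|\Lambda\|\le\|H\|$, Part 1 follows.

Move $\theta$ from $X_i$ to any point at distance $l$. The $i$th term of $L_n$ increases by $h$, while the $j$th term decreases by at most $H(X_i-X_j)$. So the ball is a well. The hypothesis also forces $|X_i-X_j|>2l$ for $j\ne i$, which gives disjointness.

For Part 3, let $Z$ count the indices with $\Lambda(X_i)\le\varepsilon h/n$. Let $Z'$ count those among them for which the hypothesis of Part 2 fails. Then $N_n\ge Z-Z'$. The variable $Z$ is binomial with mean $m_n$, so $\mathrm P(Z<m_n/2)\le4/m_n$. Markov's inequality, applied conditionally on $X_i$, gives $\mathrm EZ'\le\varepsilon m_n$. Thus $\mathrm P(Z'>m_n/4)\le4\varepsilon$. ∎

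### 2.4 Existence of a stable score with a single root

**Theorem 1.** *Assume ($\mathcal F$), and consider scores satisfying ($\Psi$).*

1. *If $\mathrm E\min(|X_1|,|X_2|)^d<\infty$, then some regular stable score has $\mathrm P(\mathcal U_n)\to1$. Otherwise, every stable score satisfies*
$$\limsup_{n\to\infty}\mathrm P(N_n\ge k)=1\qquad\text{for every }k.$$
2. *If $\int f^{2/3}dx<\infty$, then for some regular stable score, almost surely $\mathcal U_n$ occurs for all large $n$. Otherwise, for every stable score, almost surely $N_n\ge2$ for infinitely many $n$.*
3. *In both positive assertions, the score can be chosen arbitrarily close in $L^2$ to any given square-integrable function $p_0(|x|)\,x/|x|$ with $p_0\ge0$.*

If $f\in C^1$ has finite Fisher information, then $f$ is bounded and $\nabla f\in L^2$. In that case $V$ and $\mathrm{VS}$ are continuous in the $L^2$ norm wherever $B>0$. Part 3 then says that uniqueness, when attainable at all, costs arbitrarily little efficiency and stability.

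PROOF. We first construct the scores and then prove the two negative assertions. Note that

$$\int_{\mathbb R^d}T(|x|)^2dx=\omega_d\,\mathrm E\min(|X_1|,|X_2|)^d. \tag{4}$$

*Construction.* Suppose that (4) is finite. By dominated convergence, there are $t_k\ge1$ such that $T(\max(|x|,t_k))$ has $L^2$ norm at most $2^{-k}$. Put

$$q(t)=e^{-t}+\sum_{k\ge1}T(\max(t,t_k)).$$

This function is bounded, because $T(t_k)\le2^{-k}\omega_d^{-1/2}$, and it satisfies $T/q\to0$.

If instead we assume $\int f^{2/3}<\infty$, put

$$q(|x|)=e^{-|x|}+\min(1,f(x)^{1/3}).$$

Then $\mathrm E[1/q(|X_1|)]\le1+\int f^{2/3}<\infty$.

In both cases $q$ is positive, bounded and nonincreasing, and $q(|x|)\in L^2$. For a smooth probability density $\phi$ supported in $[0,1]$, define

$$p_1(a)=\int q\big((a-u)_+/2\big)\,\phi(u)\,du,\qquad a\ge1.$$

Continue $p_1(a)/a$ to $[0,1]$ as a smooth positive function that is constant near zero. This gives a regular stable score with $p_1(a)\ge q(a/2)$ for $a\ge1$.

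Approximate the given $p_0$ by a nonnegative $\tilde p\in C_c^\infty(0,\infty)$. For every $\varepsilon>0$, Lemma 2 applies to the profile $\tilde p+\varepsilon p_1$, with $\varepsilon q$ in place of $q$. This proves the positive assertions and Part 3.

*Necessity in Part 1.* Fix a stable score and $\varepsilon>0$. Suppose that the numbers $m_n$ of Lemma 3 are bounded by some $C\ge1$. Let $v_n$ be the volume of $\{\Lambda>\varepsilon h/n\}$. By ($\mathcal F$), the centered ball of volume $v_n$ has at least as much probability as this set. Its complement therefore has probability at most $C/n$, and so

$$\operatorname{vol}\{x:T(|x|)>C/n\}\le v_n.$$

Since $\Lambda\in L^2$, we have $\sum_{k\ge0}4^{-k}v_{2^k}<\infty$. It follows that (4) is finite.

Thus, if (4) is infinite, $m_n$ is unbounded for every $\varepsilon$. Lemma 3 gives $\limsup_n\mathrm P(N_n\ge k)\ge1-4\varepsilon$, and we let $\varepsilon\to0$.

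*Necessity in Part 2.* Fix a stable score and assume $\int f^{2/3}=\infty$. The function $f^{2/3}$ is locally integrable, so $f$ has unbounded support. Hence $f$ and $\Lambda$ are positive everywhere.

We first find a central well. By Fubini's theorem,

$$\mathrm E[\rho(|\theta-X_1|)-\rho(|X_1|)]=\int_0^\infty p(a)\,[\mathrm P(|X_1|\le a)-\mathrm P(|X_1-\theta|\le a)]\,da.$$

The bracket is nonnegative and has a positive limit as $|\theta|\to\infty$. The expectation is therefore positive on some sphere $|\theta|=R$. On this sphere, the random function on the left is bounded and Lipschitz, uniformly in $X_1$. By the strong law, almost surely the ball $|\theta|\le R$ is a well for all large $n$.

Now let $\Omega=\{x:|x|>R+l\}$ and $W_n(x)=\sum_{j\le n}H(x-X_j)$, and put

$$E_n=\{X_n\in\Omega,\ W_{n-1}(X_n)<h\}.$$

On $E_n$, Lemma 3 gives a well disjoint from the central ball. By Lévy's conditional Borel–Cantelli lemma, $E_n$ occurs infinitely often almost surely, provided that

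$$Y=\sum_{n\ge1}\mathrm P(E_n\mid X_1,\dots,X_{n-1})=\int_\Omega f(x)\,\#\{n\ge0:W_n(x)<h\}\,dx$$

is almost surely infinite.

Suppose instead that $\mathrm P(Y\le K)=2\varepsilon>0$ for some finite $K$. Fix $x$, and apply Markov's inequality to $W_n(x)$ at $n=\lfloor\varepsilon h/\Lambda(x)\rfloor$. It shows that the count in the integral is at least $\varepsilon h/\Lambda(x)$ with probability at least $1-\varepsilon$. Hence

$$K\ge\mathrm E[Y\,1\{Y\le K\}]\ge\varepsilon^2h\int_\Omega f/\Lambda\,dx.$$

Hölder's inequality now gives

$$\int_\Omega f^{2/3}\le\Big(\int_\Omega f/\Lambda\Big)^{2/3}\Big(\int\Lambda^2\Big)^{1/3}<\infty,$$

a contradiction. ∎

**Example 1.** Let $f$ be the spherical Student density with $\nu$ degrees of freedom. Each condition of Theorem 1 holds exactly when $\nu>d/2$. Thus the Cauchy distribution admits a stable score with an asymptotically unique root on the line, but not in the plane.

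In general the two conditions differ. If $f(x)\asymp|x|^{-3d/2}(\log|x|)^{-\beta}$ at infinity, the first holds for $\beta>1/2$ and the second for $\beta>3/2$.

**Example 2.** At the same Student density, consider a regular score with $p(a)\asymp a^{-\alpha}$ at infinity, where $\alpha>0$. If $\alpha<\nu$, Lemma 2 gives almost sure eventual uniqueness. If $\alpha>\nu$, then

$$\Lambda(x)\le\sup_{|y|\ge|x|/2}H(y)+f(x/2)\int_{|y|<|x|/2}H(y)\,dy=o(|x|^{-\nu}).$$

Hence $m_n\to\infty$ for every $\varepsilon$, and $N_n\to\infty$ in probability.

The score of minimum variance sensitivity, $-\nabla f$, has $\alpha=d+\nu+1$. Its number of wells diverges for every $\nu$. The radical score has $\alpha=(d+\nu)/2+1$. Its root is eventually unique for $\nu>d+2$, and its number of wells diverges for $\nu<d+2$.

The latter case includes the univariate Cauchy density. There the modified radical score

$$\psi(x)=\frac{x}{(1+x^2)^{3/2}}+\frac{\varepsilon x}{(1+x^2)^{7/8}}$$

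almost surely has a unique root for all large $n$, for every $\varepsilon>0$. Its efficiency and stability tend to those of the radical estimator as $\varepsilon\to0$.

## 3 Minimax Variance Sensitivity with a Single Root

### 3.1 Preliminaries

Let $\mathcal F$ now denote the class of all densities that satisfy ($\mathcal F$) and $\mathrm E|X_1|^2\le d$. Thus each coordinate has variance at most one. A variance bound $\sigma^2$ would multiply all the sensitivities below by $\sigma^{d+2}$. In terms of $G$, the constraint is

$$\int a^2\,dG(a)\le b^2,\qquad b=\sqrt{d+2}.$$

Put $B_*(\psi)=\inf_{f\in\mathcal F}B(\psi,f)$, so that $\sup_{\mathcal F}\mathrm{VS}(\psi,f)=\|\psi\|^2/B_*^2(\psi)$.

For $r>b$, normalize the profile of Smith's score as

$$s_r(a)=\frac{a\,(r^2-a^2)_+}{r^2-b^2}.$$

The squared $L^2$ norm of this score and the maximum of its profile are

$$v(r)=\frac{8d\,\omega_d\,r^{d+6}}{(d+2)(d+4)(d+6)(r^2-b^2)^2},\qquad \gamma(r)=\frac{2r^3}{3\sqrt3\,(r^2-b^2)}.$$

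The function $v$ attains its minimum $v^*$ at $r^2=d+6$. The function $\gamma$ attains its minimum $b$ at $r^2=3b^2$.

**Lemma 4.** *A stable score has $B_*(\psi)\ge1$ if and only if $p\ge s_r$ for some $r>b$.*

PROOF. If $p\ge s_r$, then $B\ge\int(r^2-a^2)\,dG/(r^2-b^2)\ge1$ throughout $\mathcal F$.

Conversely, let $g(t)=\inf\{\int w\,dG:\int a^2dG\le t\}$ for $t>0$. This function is convex and nonincreasing, and $0\le g(a^2)\le w(a)$. Stability gives $\liminf_{a\to\infty}w(a)=0$, so $g(t)\to0$. If $g(b^2)\ge1$, a supporting line at $b^2$ must therefore have a slope $-\mu<0$. Hence $w(a)\ge[1-\mu(a^2-b^2)]_+$, which is the assertion with $r^2=b^2+1/\mu$. ∎

In particular, $v^*$ is the minimax variance sensitivity when the roots are unrestricted. For $d=1$, this recovers the solution of Shevlyakov, Morgenthaler and Shurygin (2008), with $r=\sqrt7$ and $v^*=49\sqrt7/15$.

### 3.2 The minimax value

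Fix $0<\delta<1$ and define

$$M_n(\delta)=\inf\Big\{\sup_{f\in\mathcal F}\mathrm{VS}(\psi,f):\ \psi\text{ satisfies }(\Psi),\ \ \inf_{f\in\mathcal F}\mathrm P_f(\mathcal U_n)\ge1-\delta\Big\}.$$

The score may depend on $n$ and $\delta$, but not on the data. Set

$$\tau=-\log(1-\delta),\qquad z_0^2=\frac d\tau\Big(\frac2{d+2}\Big)^{2/d},\qquad \kappa=\omega_dz_0^d=\frac{2\omega_d}{d+2}\Big(\frac d\tau\Big)^{d/2}.$$

**Theorem 2.** *For fixed $d$ and $\delta$, as $n\to\infty$,*

$$M_n(\delta)\sim\min_{r>b}\left\{v(r)+\kappa\,n^{d/2-2}\,\gamma(r)^2\right\}. \tag{5}$$

*Explicitly:*

1. *If $d\le3$, then $M_n(\delta)\to v^*$.*
2. *If $d=4$, then*
$$M_n(\delta)\to\pi^2\min_{u>6}\frac{u^3}{(u-6)^2}\left(\frac{u^2}{30}+\frac{32}{81\tau^2}\right)>v^*.$$
3. *If $d\ge5$, then $M_n(\delta)\sim2\omega_d\,(d/\tau)^{d/2}\,n^{d/2-2}$.*

PROOF. The three cases follow from (5) by substitution. To prove (5), we construct scores, verify that their roots are unique with the required probability, and then prove a matching lower bound. Both bounds use

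$$b^2\max_{y>0}y^2(1-y^d)=\tau z_0^2, \tag{6}$$

where the maximum is attained at $y^d=2/(d+2)$.

*Step 1: construction.* Fix $r>b$ and $\varepsilon\in(0,1)$. Choose a regular score $\psi^\circ$ with profile $p^\circ\ge s_r$ such that

$$\gamma^\circ:=\sup p^\circ\le\gamma(r)+\varepsilon,\qquad \int_{|x|\le r+1}|\psi^\circ|^2dx\le v(r)+\varepsilon,$$

and $p^\circ(a)=c\,a^{-9/4}$ for $a\ge r+1$, where $0<c\le\varepsilon$. To obtain it, smooth the corner of $s_r$ from above and add a small multiple of a fixed regular score with tail $a^{-9/4}$.

Let $z_0<z_1<z_2=z_0+\varepsilon$. Take a smooth, positive, nonincreasing function $\zeta$ with bounded derivative, such that $\zeta=1$ on $[0,z_2]$ and

$$\|\zeta\|^2:=\int\zeta(|x|)^2dx\le\omega_dz_2^d+\varepsilon.$$

Take a smooth $\chi$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. With $\Gamma=(1+\varepsilon)\gamma^\circ$, define $\psi_n$ by its profile

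$$p_n(a)=\zeta(a/\sqrt n)\,\big(p^\circ(a)+\Gamma\chi(a)/n\big). \tag{7}$$

For large $n$ we have $p_n\ge s_r$, and hence $B_*(\psi_n)\ge1$. Splitting the integral at $|x|=r+1$ gives

$$\|\psi_n\|^2\le v(r)+\varepsilon+o(1)+\big(c\,J_n+\Gamma\|\zeta\|\,n^{d/4-1}\big)^2,$$

where

$$J_n^2=\int_{|x|>1}|x|^{-9/2}\,\zeta(|x|/\sqrt n)^2\,dx.$$

For $d\le4$, $J_n$ is bounded by a constant depending only on $d$. For $d\ge5$, scaling gives $J_n=O(n^{d/4-9/8})=o(n^{d/4-1})$. Therefore

$$\limsup_{\varepsilon\to0}\,\limsup_{n\to\infty}\frac{\|\psi_n\|^2}{v(r)+\kappa n^{d/2-2}\gamma(r)^2}\le1. \tag{8}$$

*Step 2: uniqueness.* By (6), every $f\in\mathcal F$ satisfies the $d$-dimensional Gauss inequality

$$T(t)=\int\big(1-(t/a)^d\big)_+\,dG(a)\le\tau z_0^2/t^2.$$

The probability that all observations lie in $|x|\le z_1\sqrt n$ is thus at least $\exp(-\tau z_0^2/z_1^2)-o(1)$. This limit is strictly greater than $1-\delta$. On that event there is no root with $|\theta|>z_1\sqrt n$, since every term of $\theta\cdot S_n(\theta)$ is positive.

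For any fixed $R$, Lemma 1 applies to $\psi_n\to\psi^\circ$ on $|\theta|\le R$. It remains to exclude roots $\theta=te$ with $R\le t\le z_1\sqrt n$, outside an event whose probability is arbitrarily small for large $R$ and $n$. All the following estimates are uniform over $\mathcal F$.

Choose $\xi\in(0,1)$ with $\Gamma_1=(1-\xi)^2\Gamma>\gamma^\circ$, and choose $R_0$ with $T(R_0)\le\xi/2$. With probability tending to one, at least $(1-\xi)n$ observations lie in $|x|\le R_0$. For large $R$ and $n$, each of them contributes at least $(1-\xi)\big(c(2t)^{-9/4}+\Gamma/n\big)$ to $e\cdot S_n(\theta)$. Together they contribute at least

$$c_1nt^{-9/4}+\Gamma_1,\qquad c_1=(1-\xi)^2\,2^{-9/4}c. \tag{9}$$

Only observations with $|X_j|>t$ can contribute negatively. Except with probability $d/K$, we have $\sum_j|X_j|^2\le Kn$, so there are at most $Knt^{-2}$ of them. Take $R^{1/4}\ge r+1$. Those farther than $t^{1/4}$ from $\theta$ then contribute, in absolute value, at most

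$$Knt^{-2}\big(ct^{-9/16}+\Gamma/n\big). \tag{10}$$

Let $k$ be the number of observations with $|X_j|>t$ and $|X_j-\theta|\le t^{1/4}$. Then $k(k-1)t^{9/2}\le Z$, where

$$Z=\sum_{i\ne j}|X_i|^{9/2}\,1\{|X_i|>R,\ |X_i-X_j|\le2|X_i|^{1/4}\}$$

does not depend on $\theta$. Unimodality gives $f(x)\int_{|y|\le|x|}|y|^2dy\le d$, so $f(x)\le C|x|^{-d-2}$. For large $R$ it follows that

$$\mathrm EZ\le C'n^2\,\mathrm E\big[|X_1|^{5/2-3d/4}\,1\{|X_1|>R\}\big]\le C''n^2R^{-1/4},$$

with constants depending only on $d$. Except with probability $C''R^{-1/8}$, we therefore have $Z\le n^2R^{-1/8}$. In that case, simultaneously for all the points $\theta$ under consideration,

$$k\le1+R^{-1/16}nt^{-9/4}. \tag{11}$$

Each of these $k$ observations contributes at most $\gamma^\circ+\Gamma/n$ in absolute value. Combining (9)–(11),

$$\begin{aligned}e\cdot S_n(\theta)\ge{}&nt^{-9/4}\big[c_1-KcR^{-5/16}-(\gamma^\circ+\Gamma/n)R^{-1/16}\big]\\&+\big[\Gamma_1-\gamma^\circ-\Gamma/n-K\Gamma R^{-2}\big].\end{aligned}$$

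Choose $K$ large, then $R$, and then $n$. Both brackets are positive, and the exceptional probabilities are as small as we wish. Hence $\inf_{\mathcal F}\mathrm P_f(\mathcal U_n)\ge1-\delta$ for all large $n$.

The upper bound in (5) now follows from (8). We use $r^2=d+6$ for $d\le3$, a minimizer of $v+\kappa\gamma^2$ for $d=4$, and $r^2=3b^2$ for $d\ge5$.

*Step 3: a lower bound on the tail of the score.* For $d\le3$, Lemma 4 already gives $M_n(\delta)\ge v^*$. Let $d\ge4$.

Let $\psi_n$ now be any scores that meet the uniqueness requirement, with $B_*(\psi_n)=1$ and $\|\psi_n\|^2\le M_n(\delta)+1/n$. By the upper bound, $\|\psi_n\|^2=O(n^{d/2-2})$. By Lemma 4, their profiles satisfy $p_n\ge s_{r_n}$ for some $r_n>b$. In particular, $p_n(a)\ge a$ on $[0,b]$.

Put $D_n=\sqrt n/\log n$. Starting from any subsequence, pass to a further one along which

$$Q=\lim n^{2-d/2}\int_{|x|>D_n/2}|\psi_n|^2dx$$

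exists. We claim that, for $0<a_1<a_2$ and $g>0$,

$$\int_{a_1}^{a_2}p_n\,da\ge(a_2-a_1)g\ \text{ for all large }n\quad\Longrightarrow\quad Q\ge\kappa g^2. \tag{12}$$

Fix $0<a_0<b/2$ and $A>0$, put $m=(b^2-a_0^2)/A^2$, and sample from

$$f_n=(1-m/n)\,u_{a_0}+(m/n)\,u_{A\sqrt n}\in\mathcal F.$$

Call an observation central if it comes from the first component, and an outlier otherwise. The number of outliers is bounded in probability. With probability tending to one, they are all farther than $D_n$ from the origin and from one another.

On intervals $I\subset[D_n/2,\infty)$ of bounded length, the Cauchy–Schwarz inequality gives

$$\int_Ip_n\,da\le C\|\psi_n\|\,D_n^{-(d-1)/2}=O\big(n^{-3/4}(\log n)^{(d-1)/2}\big)\to0. \tag{13}$$

So on a ball of fixed radius about the origin or about an outlier, the terms of $L_n$ that belong to the distant outliers vary by a total of $o_P(1)$.

When $\theta$ moves from $0$ to the sphere $|\theta|=b$, each central term increases by at least $\int_{a_0}^{b-a_0}a\,da>0$. Thus $|\theta|\le b$ is a well with probability tending to one.

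Next let $x$ be an outlier. Move $\theta$ from $x-a_1x/|x|$ to any point at distance $a_2$ from $x$. The term belonging to $x$ increases by at least $(a_2-a_1)g$. Each central term decreases by at most

$$I_n(x)=\int_{|x|-a_2-a_0}^{|x|-a_1+a_0}p_n(a)\,da.$$

Put $\Delta=a_2-a_1+2a_0$, fix $0<g'<(a_2-a_1)g/\Delta$, and define the deterministic set

$$\mathcal K_n=\{x:|x|>D_n,\ nI_n(x)>\Delta g'\}.$$

Outside an event of probability $o(1)$, any outlier not in $\mathcal K_n$ is the center of a second well, disjoint from the first.

By Chebyshev's inequality, the Cauchy–Schwarz inequality and polar coordinates,

$$\operatorname{vol}\mathcal K_n\le\frac{n^2}{\Delta^2g'^2}\int_{|x|>D_n}I_n^2\,dx\le(1+o(1))\frac{n^2}{g'^2}\int_{|x|>D_n/2}|\psi_n|^2dx.$$

The right side is $(Q/g'^2+o(1))\,n^{d/2}$. Each observation is therefore, independently of the others, an outlier outside $\mathcal K_n$ with probability at least

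$$\frac mn\left(1-\frac{Q}{g'^2\omega_dA^d}-o(1)\right).$$

Since $\mathrm P_{f_n}(\mathcal U_n)\ge e^{-\tau}$, we obtain $m\big(1-Q/(g'^2\omega_dA^d)\big)\le\tau$.

Let $a_0\to0$ and $g'\to g$, and define $z\ge0$ by $\omega_dz^d=Q/g^2$. Then

$$b^2A^{-2}\big(1-(z/A)^d\big)\le\tau\qquad\text{for all }A>0.$$

Letting $A\to0$ rules out $z=0$. Maximizing over $A$ and using (6) gives $z\ge z_0$, which proves (12).

*Step 4: conclusion.* For $d\ge5$, apply (12) with $a_2=b$ and $g=a_1\uparrow b$. This gives $Q\ge\kappa b^2$, as required.

For $d=4$, the numbers $v(r_n)\le\|\psi_n\|^2$ are bounded. We may therefore assume that $r_n\to r\in(b,\infty)$. Applying (12) on short intervals about $r/\sqrt3$ gives $Q\ge\kappa\gamma(r)^2$. The region $|x|\le r_n$ contributes at least $v(r_n)$ to $\|\psi_n\|^2$, and it is eventually disjoint from $|x|>D_n/2$. Hence

$$\liminf\|\psi_n\|^2\ge v(r)+\kappa\gamma(r)^2.$$

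The initial subsequence was arbitrary, so (5) follows. ∎

**Corollary.** *A single score satisfying ($\Psi$), independent of $n$, can have both $\sup_{\mathcal F}\mathrm{VS}<\infty$ and $\inf_{\mathcal F}\mathrm P_f(\mathcal U_n)\to1$ if and only if $d\le3$. In that case $\sup_{\mathcal F}\mathrm{VS}$ can be made arbitrarily close to $v^*$.*

PROOF. For $d\le3$, construct $\psi^\circ$ as in Step 1, with $r^2=d+6$ and with the tail $c\,a^{-7/4}$. This tail is square integrable on $|x|>1$, so $\sup_{\mathcal F}\mathrm{VS}\to v^*$ as $\varepsilon\to0$. Since $T(t)\le d/t^2$ on $\mathcal F$, Part 1 of Lemma 2 applies with $q$ a multiple of $(1+t)^{-7/4}$.

For $d\ge4$, such a score would bound $\limsup_nM_n(\delta)$ uniformly in $\delta$. By Theorem 2, this quantity is infinite for $d\ge5$, and for $d=4$ it tends to infinity as $\delta\to0$. ∎

**Example 3.** For $d=4$ we have $v^*=625\pi^2/3$. If the root must be unique with probability $0.95$, the minimum in Theorem 2 is attained near $r^2=u=16.7$, compared with $r^2=10$ without this requirement. The limiting minimax sensitivity is about $31\,v^*$.

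## 4 Concluding Remarks

The nearly minimax scores (7) consist essentially of Smith's score followed by a plateau. The plateau has height about $\gamma(r)/n$ and extends to about $z_0\sqrt n$. At that height the whole sample just outweighs one observation. Its extent is fixed by the Gauss inequality.

The number $\gamma(r)$ is the largest gross-error sensitivity of Smith's estimator over $\mathcal F$. Formula (5) therefore shows that requiring uniqueness acts asymptotically as a penalty on squared gross-error sensitivity, although no bias criterion was imposed. The weight of the penalty tends to zero below dimension four and diverges above it.

All results concern the location equation with fixed scale and radial scores chosen independently of the data. Estimating scale jointly changes the problem. For example, the joint Cauchy likelihood on the line is unimodal (Copas, 1975), and Kent and Tyler (1991) give multivariate uniqueness results. Our negative results also do not imply that a suitably selected root is inconsistent. They identify when, for stable scores of this kind, a selection among the roots cannot be avoided.
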